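# Logarithmic Regret from a Bounded Information Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Russo and Van Roy proved that Thompson sampling has Bayesian regret at most $\sqrt{\Gamma H(A^*)T}$ whenever its information ratio is at most $\Gamma$. We strengthen the conclusion without changing the hypothesis or the algorithm. The new bound also depends on the prior distribution of the gap between the two best actions. It never exceeds the original bound, and it is polylogarithmic in $T$ whenever the gap has a bounded density, whatever the information structure. For large action sets we prove a lower bound that matches it up to a universal constant, for every gap distribution on $[0,1/3]$.

## 1 Introduction

An agent who learns by acting pays for information with lost reward. Russo and Van Roy (2016) measured this price by the *information ratio*, the squared expected regret of a period divided by the information gained in that period about the optimal action $A^*$. If the ratio of Thompson sampling never exceeds $\Gamma$, their main theorem gives

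$$
\mathbb E[\mathrm{Regret}(T)]\le\sqrt{\Gamma H(A^*)T}.\tag{1}
$$

One argument thus covers bandit feedback, full information, linear models and combinatorial problems.

The growth rate in (1) is often far too pessimistic. In a classical bandit with a smooth prior, the optimal Bayesian regret is of order $\log^2T$ (Lai, 1987). Such rates are usually established with confidence intervals or likelihood calculations that are specific to a model.

This paper shows that a bounded information ratio already implies rates of this kind. When the best action is separated from the others, substantial posterior entropy forces substantial regret. A bounded ratio then forces a substantial gain in information. Each fixed amount of regret therefore removes a fixed *fraction* of the remaining entropy. Most continuous priors allow arbitrarily small separation, so we apply this reasoning to the posterior mean of the gap, which is a martingale.

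### 1.1 Preview of Results

Let $K$ be the number of actions. Let $G\ge0$ be the difference between the largest and second largest mean rewards, a random variable under the prior. Define

$$
\Psi(x,y)=\begin{cases}x,&x\le y,\\ y\,\bigl(1+\log(x/y)\bigr),&x>y.\end{cases}
$$

This function follows $x$ up to the level $y$ and grows only logarithmically afterwards.

Put $L=1+\log K+\log_+(T/\Gamma)$, and let $g\ge 0$ be the essential infimum of $G$. Under the hypothesis of (1), Proposition 1 shows that

$$
\mathbb E[\mathrm{Regret}(T)]\le\min\left\{\Psi\Bigl(\sqrt{\Gamma H(A^*)T},\frac{2\Gamma L}{g}\Bigr),\;\;2\,\mathbb E\,\Psi\Bigl(\sqrt{\Gamma T\log K},\frac{4\Gamma L}{G}\Bigr)\right\}.\tag{2}
$$

Since $\Psi(x,y)\le x$, this implies (1) with the same constant.

For general bounded rewards, full information and linear bandits, Propositions 2 and 3 also let us replace $L$ by a constant multiple of $\log K$. In those cases the resulting orders are as follows.

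| Prior distribution of the gap | Expected regret |
|---|---|
| arbitrary | $\sqrt{\Gamma H(A^*)T}$ |
| $\mathbb P(G\le s)\le(\phi s)^\beta$, fixed $\beta\in(0,1)$ | $\phi^\beta(\Gamma\log K)^{(1+\beta)/2}\,T^{(1-\beta)/2}$ |
| $\mathbb P(G\le s)\le\phi s$ | $\phi\,\Gamma\log K\,\log^2T$ |
| $\mathbb E[1/G]<\infty$ | $\mathbb E[1/G]\,\Gamma\log K\,\log T$ |

Proposition 4 shows that (2) has the right form. Suppose $K\ge16T^2$ and $32\le\Gamma\log K\le T$, and fix any distribution of $G$ on $[0,1/3]$. The worst regret compatible with the hypothesis of (1) is then, up to universal constants,

$$
\mathbb E\,\Psi\Bigl(\sqrt{\Gamma T\log K},\frac{\Gamma\log K}{G}\Bigr).
$$

The lower bound holds for every policy.

The term $\log K$ in $L$ can be traded for a Rényi entropy of $A^*$ (Proposition 6), but not for its Shannon entropy (Proposition 5). If $G=0$ almost surely, (2) gives no improvement over (1). Proposition 7 treats ties under a stronger hypothesis.

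### 1.2 Related Work

Several lines of work refine (1).

- Dong and Van Roy (2018) replace $A^*$ by a compressed target. Gouverneur et al. (2024) use chaining for a variant of Thompson sampling.
- Lattimore and Szepesvári (2019) and Zimmert and Lattimore (2019) replace Shannon entropy by other potentials.
- Bubeck and Sellke (2020) obtain bounds that scale with the loss of the best action in full-information and semi-bandit problems.
- Zhu, Duchi and Van Roy (2026) separate the effects of noise and prior spread in linear-Gaussian bandits.

At a fixed positive level of noise and loss, all of these bounds grow at least as fast as $\sqrt T$.

Faster rates are known for more specific models. Agrawal and Goyal (2012) and Kaufmann, Korda and Munos (2012) analyze Thompson sampling with independent arms and particular priors. Gopalan, Mannor and Mansour (2014) allow complex feedback under a finitely supported prior. Hamidi and Bayati (2020) give polylogarithmic bounds for linear Thompson sampling under margin conditions. Atsidakou et al. (2023) give logarithmic Bayesian bounds for an upper-confidence algorithm. Sellke and Valiant (2026) compare the number of mistakes of Thompson sampling with that of any other policy when arms are independent. We know of no earlier result that derives polylogarithmic regret for Thompson sampling from a bound on its information ratio in a general information structure.

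The closest techniques come from algorithms designed for both stochastic and adversarial environments. Comparing regret with the gap times the probability of a mistake is the *self-bounding* method (Wei and Luo, 2018; Zimmert and Seldin, 2021). Ito, Tsuchiya and Honda (2022) combine it with a Fano-type estimate of Shannon entropy, and we use the same combination. Dann, Wei and Zimmert (2023) and Ito, Tsuchiya and Honda (2024) obtain bounds of order $d\log K\log T/g$ for linear bandits with purpose-built algorithms. A Tsallis entropy of order close to $1-1/\log K$, which we use in Section 5.1, appears in the latter paper and in Zimmert and Lattimore (2019). In the present setting the algorithm is fixed, the gap is random, and the main result uses nothing about the feedback beyond the information ratio.

## 2 Problem Formulation

We use the model of Russo and Van Roy (2016). The action set $\mathcal A$ has $K\ge2$ elements. An outcome distribution $p^*$ is drawn from a prior on a family $\mathcal P$. Given $p^*$, the vectors $(Y_{t,a})_{a\in\mathcal A}$ are independent over time with law $p^*$. Outcomes lie in a subset of a Euclidean space.

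In period $t$ the agent chooses $A_t$, observes $Y_{t,A_t}$ and earns $R(Y_{t,A_t})$. The function $R$ is known and takes values in an interval of length one. Write $\mu(a)=\mathbb E[R(Y_{t,a})\mid p^*]$, and let $A^*$ be a maximizer of $\mu$, selected as a fixed measurable function of $p^*$. The *gap* and the expected regret are

$$
G=\mu(A^*)-\max_{a\ne A^*}\mu(a)\in[0,1],\qquad
\mathbb E[\mathrm{Regret}(T)]=\mathbb E\sum_{t=1}^T\bigl(\mu(A^*)-\mu(A_t)\bigr).
$$

Let $\mathcal F_t$ be generated by the actions and observations before period $t$. The action $A_t$ depends on this history and on independent randomization. A subscript $t$ on $\mathbb P$ or $\mathbb E$ denotes conditioning on $\mathcal F_t$. We use the posterior quantities

$$
\alpha_t(a)=\mathbb P_t(A^*=a),\quad w_t=1-\max_a\alpha_t(a),\quad G_t=\mathbb E_t[G],\quad \Delta_t=\mathbb E_t[\mu(A^*)-\mu(A_t)].
$$

Logarithms are natural, $\log_+=\max\{\log,0\}$, and $c/0=\infty$ for $c>0$.

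## 3 Basic Measures and Relations

Let $H_t$ be the Shannon entropy of $\alpha_t$, so that $H_1=H(A^*)$. Let $I_t$ be the mutual information between $A^*$ and $(A_t,Y_{t,A_t})$ under $\mathbb P_t$. Then

$$
I_t=H_t-\mathbb E_t[H_{t+1}].
$$

Total variation distance is $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$. The following elementary facts are proved in Appendix A.

**Fact 1 (Fano's inequality).** $H_t\le w_t\log(eK/w_t)$. The right side is increasing in $w_t\in[0,1]$.

**Fact 2.** If $P$ and $Q$ have densities $p$ and $q$ with respect to a common measure, and $0<\eta\le1/2$, then
$$\int p^{1-\eta}q^{\eta}\le1-\eta\,\mathrm{TV}(P,Q)^2.$$

**Fact 3.** For every nonincreasing $f:[0,1]\to[0,\infty)$,
$$\mathbb E f\Bigl(\min_{t\le T}G_t\Bigr)\le2\,\mathbb E f(G/2).$$

**Fact 4.** For $x\ge0$ and $y\in(0,\infty]$,
$$\Psi(x,y)=\int_0^y\log_+(x/s)\,ds\le x.$$
The function $\Psi$ is nondecreasing in both arguments and homogeneous of degree one. It is concave in $x$, with derivative $\min\{1,y/x\}$. If $y'\ge y$, then $\Psi(x,y')-\Psi(x,y)$ is nondecreasing in $x$.

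## 4 Thompson Sampling

Thompson sampling draws $A_t$ from $\alpha_t$, independently of $p^*$ given $\mathcal F_t$. All statements concern this policy unless we say otherwise. Its regret in one period is bounded from below by the posterior mean of the gap times the probability $w_t$.

**Lemma 1.** $\Delta_t\ge G_tw_t$.

*Proof.* Given $\mathcal F_t$ and $p^*$, the action differs from $A^*$ with probability $1-\alpha_t(A^*)\ge w_t$. On that event it loses at least $G$. Now average over $p^*$ given $\mathcal F_t$. ∎

The lemma holds however $G$ is correlated with $A^*$. This lets us handle priors with no positive lower bound on the gap.

## 5 The Information Ratio and a Gap-Sensitive Regret Bound

The information ratio is $\Delta_t^2/I_t$. For a constant $\Gamma>0$, the hypothesis of (1) is

$$
\Delta_t^2\le\Gamma I_t\quad\text{almost surely, for }t=1,\dots,T.\tag{3}
$$

The following is our main result.

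**Proposition 1.** *Assume (3), and let $L=1+\log K+\log_+(T/\Gamma)$.*

*(a) For every constant $g\ge0$ such that $G\ge g$ almost surely,*
$$\mathbb E[\mathrm{Regret}(T)]\le\Psi\Bigl(\sqrt{\Gamma H(A^*)T},\frac{2\Gamma L}{g}\Bigr).$$

*(b) For every distribution of $G$,*
$$\mathbb E[\mathrm{Regret}(T)]\le2\,\mathbb E\,\Psi\Bigl(\sqrt{\Gamma T\log K},\frac{4\Gamma L}{G}\Bigr).$$

We first isolate the part of the proof that does not depend on the choice of entropy. In the next lemma, $X_t$ plays the role of $\sqrt{\Gamma H_t}$.

**Lemma 2.** *Let $(\delta_t)_{t\le T}$ and $(X_t)_{t\le T+1}$ be nonnegative adapted processes, with $X_t\le\bar X$ for a constant $\bar X$. Let $\Lambda>0$. Suppose that for each $t\le T$:*

1. $\delta_t^2+(\mathbb E_tX_{t+1})^2\le X_t^2$;
2. $G_tX_t^2\le\Lambda\delta_t$ *whenever* $X_t>2\Lambda/\sqrt T$.

*Then*
$$\mathbb E\sum_{t=1}^T\delta_t\le2\,\mathbb E\,\Psi\bigl(\bar X\sqrt T,\,4\Lambda/G\bigr).$$
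*If $G\ge g\ge0$ almost surely, the same expectation is also at most $\Psi(X_1\sqrt T,2\Lambda/g)$.*

*Proof.* Set $x_t=X_t\sqrt{T+1-t}$, so that $x_{T+1}=0$. Let $(y_t)$ be any nondecreasing adapted sequence with $y_t\ge2\Lambda/G_t$. We claim that

$$
\delta_t\le\Psi(x_t,y_t)-\mathbb E_t\Psi(x_{t+1},y_t).\tag{4}
$$

Write $k=T+1-t$ and $D=x_t-\mathbb E_tx_{t+1}$. By concavity, the right side of (4) is at least $\min\{1,y_t/x_t\}\,D$.

Suppose first that $x_t\le y_t$. The Cauchy–Schwarz inequality and condition 1 give

$$
\delta_t+\sqrt{k-1}\,\mathbb E_tX_{t+1}\le\sqrt k\sqrt{\delta_t^2+(\mathbb E_tX_{t+1})^2}\le x_t.
$$

Thus $D\ge\delta_t$, and (4) holds.

Suppose instead that $x_t>y_t$. Then $G_t>0$, and $X_t\sqrt T>y_t\ge2\Lambda$, so condition 2 applies. Condition 1 gives $X_t-\mathbb E_tX_{t+1}\ge\delta_t^2/(2X_t)$. Hence $D\ge\sqrt k\,\delta_t^2/(2X_t)$, and

$$
\frac{y_t}{x_t}D\ge\frac{y_t\delta_t^2}{2X_t^2}\ge\frac{\Lambda\delta_t^2}{G_tX_t^2}\ge\delta_t.
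$$

This proves (4).

Summing (4) and regrouping yields

$$
\begin{aligned}
\mathbb E\sum_{t=1}^T\delta_t
&\le\Psi(x_1,y_1)+\mathbb E\sum_{t=2}^T\bigl[\Psi(x_t,y_t)-\Psi(x_t,y_{t-1})\bigr]\\
&\le\Psi(x_1,y_1)+\mathbb E\bigl[\Psi(\bar X\sqrt T,y_T)-\Psi(\bar X\sqrt T,y_1)\bigr].
\end{aligned}
$$

The second line uses $x_t\le\bar X\sqrt T$ and the last assertion of Fact 4, after which the sum telescopes.

If $G\ge g$, take $y_t=2\Lambda/g$ for every $t$. The final expectation vanishes, which proves the second claim.

In general, take $y_t=2\Lambda/\min_{s\le t}G_s$. The display is then at most $\mathbb E\Psi(\bar X\sqrt T,y_T)$, and Fact 3 proves the first claim. ∎

*Proof of Proposition 1.* Apply Lemma 2 with

$$
\delta_t=\Delta_t,\qquad X_t=\sqrt{\Gamma H_t},\qquad\bar X=\sqrt{\Gamma\log K},\qquad\Lambda=\Gamma L.
$$

Condition 1 follows from (3) and Jensen's inequality:

$$
\Delta_t^2\le X_t^2-\mathbb E_t[X_{t+1}^2]\le X_t^2-(\mathbb E_tX_{t+1})^2.
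$$

For condition 2, put $w_0=\min\{1,\Gamma/T\}$. Fact 1 gives $H_t\le L\max\{w_t,w_0\}$, and so $X_t^2\le\Lambda\max\{w_t,w_0\}$. Since $\Lambda w_0\le4\Lambda^2/T$, the inequality $X_t^2>4\Lambda^2/T$ forces $X_t^2\le\Lambda w_t$. Lemma 1 then gives $G_tX_t^2\le\Lambda\Delta_t$. ∎

Part (a) extends to every policy that satisfies (3), such as information-directed sampling. Indeed, every policy has $\Delta_t\ge gw_t$, and the proof applies with $G_t$ replaced by $g$.

### 5.1 Removing a Logarithm

The horizon enters $L$ because the Shannon entropy of a rare event exceeds its probability by a logarithmic factor. We can avoid that factor when the information ratio is controlled through total variation.

Let $Q_{ab}$ be the law of $Y_{t,a}$ under $\mathbb P_t(\,\cdot\mid A^*=b)$, and let $Q_a$ be its law under $\mathbb P_t$. Define

$$
V_{ab}=\mathrm{TV}(Q_{ab},Q_a),\qquad J_t=2\sum_{a,b}\alpha_t(a)\alpha_t(b)V_{ab}^2,
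$$

where sums run over the support of $\alpha_t$. Pinsker's inequality gives $J_t\le I_t$. The condition

$$
\Delta_t^2\le\Gamma J_t\quad\text{almost surely, for }t=1,\dots,T\tag{5}
$$

is therefore stronger than (3). Section 6 shows that it holds with the usual constants in three standard settings.

**Proposition 2.** *Assume (5), and let $\Lambda=44\,\Gamma(4+\log K)$. Then*
$$\mathbb E[\mathrm{Regret}(T)]\le2\,\mathbb E\,\Psi\bigl(\sqrt{\Lambda T},\,4\Lambda/G\bigr).$$

*Proof.* Let $\eta=1/(4+\log K)$ and $r=1-\eta$. Define

$$
N_t=\sum_b\alpha_t(b)^r-1,\qquad X_t^2=\frac{16\Gamma}{\eta}N_t^{1/r}.
$$

The most likely action contributes at most one to the sum. By Hölder's inequality, the others contribute at most $K^\eta w_t^r$. Hence $N_t^{1/r}\le K^{\eta/r}w_t\le ew_t$, and $X_t^2\le\Lambda w_t$. By Lemma 1, condition 2 of Lemma 2 holds with $\delta_t=\Delta_t$, and we may take $\bar X=\sqrt\Lambda$.

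It remains to check condition 1. This is trivial when $N_t=0$, because $A^*$ is then known. Assume $N_t>0$ and write $\alpha_b=\alpha_t(b)$. Bayes' rule and Fact 2 give

$$
N_t-\mathbb E_tN_{t+1}\ge\eta\sum_{a,b}\alpha_a\alpha_b^rV_{ab}^2.\tag{6}
$$

If $\alpha_b\le1/2$, then

$$
N_t\ge\alpha_b^r-\alpha_b\ge(1-2^{-\eta})\alpha_b^r\ge\tfrac\eta2\,\alpha_b^r.
$$

Also $(\eta/2)^{\eta/r}\ge1/2$, since this is the inequality $z\le2^{z-2}$ at $z=1/\eta\ge4$. Consequently

$$
N_t^{\eta/r}\alpha_b^r\ge\alpha_b/2\qquad\text{whenever }\alpha_b\le1/2.\tag{7}
$$

At most one action $c$ has $\alpha_c>1/2$. For that action, the identity $\sum_b\alpha_b(Q_{ab}-Q_a)=0$ gives $\alpha_cV_{ac}\le\sum_{b\ne c}\alpha_bV_{ab}$. By Cauchy–Schwarz,

$$
\alpha_cV_{ac}^2\le\frac{1-\alpha_c}{\alpha_c}\sum_{b\ne c}\alpha_bV_{ab}^2\le\sum_{b\ne c}\alpha_bV_{ab}^2.
$$

The terms with $\alpha_b\le1/2$ thus make up at least half of $J_t$. Together with (6) and (7), this gives

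$$
N_t^{\eta/r}(N_t-\mathbb E_tN_{t+1})\ge\eta J_t/8.
$$

Finally, $X_t$ is a constant multiple of $N_t^{1/(2r)}$, and $1/2\le1/(2r)\le1$. Concavity gives $X_t-\mathbb E_tX_{t+1}\ge X_t(N_t-\mathbb E_tN_{t+1})/(2N_t)\ge0$. Therefore

$$
X_t^2-(\mathbb E_tX_{t+1})^2\ge X_t(X_t-\mathbb E_tX_{t+1})
\ge\frac{8\Gamma}{\eta}N_t^{\eta/r}(N_t-\mathbb E_tN_{t+1})\ge\Gamma J_t\ge\Delta_t^2.
$$

Lemma 2 completes the proof. ∎

### 5.2 Explicit Rates

**Corollary 1.** *Let $\Lambda=\Gamma L$ under (3), or $\Lambda=44\,\Gamma(4+\log K)$ under (5). Put $\ell=2+\log_+(T/\Lambda)$. Expected regret is at most:*

*(a) $4\Lambda\,\ell\;\mathbb E[1/G]$;*

*(b) $2\phi\Lambda\,\ell^2$, if $\mathbb P(G\le s)\le\phi s$ for all $s>0$;*

*(c) $2(1-\beta)^{-2}(4\phi\Lambda)^\beta(\Lambda T)^{(1-\beta)/2}$, if $\mathbb P(G\le s)\le(\phi s)^\beta$ for all $s>0$, where $0<\beta<1$.*

*Proof.* Let $x=\sqrt{\Lambda T}$. Under either hypothesis, regret is at most $2\mathbb E\Psi(x,4\Lambda/G)$. Part (a) follows from $\Psi(x,y)\le y(1+\log_+(x/y))$ and $G\le1$.

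For the other parts, put $b=4\phi\Lambda$ and note that $\phi\ge1$. By Fact 4,

$$
\mathbb E\Psi(x,4\Lambda/G)=\int_0^x\mathbb P(G\le4\Lambda/s)\log(x/s)\,ds.
$$

In (b), the probability is at most $\min\{1,b/s\}$. The integral is then at most $b(1+u+u^2/2)\le b(1+u)^2$, where $u=\log_+(x/b)\le\ell/2-1$.

In (c), the probability is at most $(b/s)^\beta$. The integral is then at most $b^\beta x^{1-\beta}/(1-\beta)^2$. ∎

## 6 Bounds for Particular Information Structures

### 6.1 General Rewards, Full Information and Linear Bandits

The next proof is that of Russo and Van Roy (2016, Propositions 3–5), stopped before the application of Pinsker's inequality.

**Proposition 3.** *For every prior, condition (5) holds with:*

*(a) $\Gamma=K/2$ in general;*

*(b) $\Gamma=1/2$ under full information, meaning that $Y_{t,a}=(a,Z_t)$ for some random variable $Z_t$;*

*(c) $\Gamma=d/2$ if $\mathcal A\subset\mathbb R^d$ and $\mu(a)=a^\top\theta$ for a vector $\theta$ determined by $p^*$.*

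*Proof.* Let $m_{ab}=\mathbb E_t[\mu(a)\mid A^*=b]-\mathbb E_t[\mu(a)]$. Then $\Delta_t=\sum_a\alpha_t(a)m_{aa}$, and bounded rewards give $|m_{ab}|\le V_{ab}$.

The matrix $B_{ab}=\sqrt{\alpha_t(a)\alpha_t(b)}\,m_{ab}$ has trace $\Delta_t$ and satisfies $\|B\|_F^2\le J_t/2$. Its rank is at most $K$. In case (c), its columns lie in the space of vectors $(\sqrt{\alpha_t(a)}\,a^\top v)_a$ with $v\in\mathbb R^d$, so its rank is at most $d$. Parts (a) and (c) follow from $\operatorname{tr}(B)^2\le\operatorname{rank}(B)\|B\|_F^2$.

In case (b), $V_{ab}$ does not depend on $a$. Thus $\Delta_t^2\le\sum_b\alpha_t(b)V_{bb}^2=J_t/2$. ∎

This proves the table in Section 1.1. For example, in a linear bandit with an arbitrary prior,

$$
\mathbb E[\mathrm{Regret}(T)]\le88\,d\,(4+\log K)(2+\log T)\,\mathbb E[1/G].
$$

These bounds need not be optimal within each individual structure. For independent arms, specialized analyses avoid the factor $\log K$.

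### 6.2 Combinatorial Action Sets and Semi-Bandit Feedback

One might expect the gap to be exponentially small when there are exponentially many actions. The isolation lemma shows otherwise (Mulmuley, Vazirani and Vazirani, 1987; Beier and Vöcking, 2006). Appendix A recalls its proof.

**Fact 5.** Let $\mathcal A\subset\{0,1\}^d$ and $\mu(a)=a^\top\theta$. Suppose each coordinate of $\theta$ has a conditional density at most $\phi_0$ given the other coordinates. Then $\mathbb P(G\le s)\le2d\phi_0s$.

For every such action set and prior, Corollary 1(b) and Proposition 3(c) give

$$
\mathbb E[\mathrm{Regret}(T)]\le88\,\phi_0\,d^2(4+\log K)(2+\log T)^2.
$$

This covers shortest paths, matchings and subset selection, even when only the total reward is observed.

Under semi-bandit feedback, an action selects at most $m$ of $d$ components and reveals their outcomes. Suppose the component outcomes lie in $[-1/2,1/2]$ and are independent given each history, and that the reward is the sum of the selected outcomes divided by $m$. Russo and Van Roy (2016, Proposition 6) prove (3) with $\Gamma=d/(2m^2)$ in this setting. Proposition 1 and Corollary 1 apply with that value.

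## 7 Lower Bounds

The next result shows that Proposition 1 captures the dependence on the whole gap distribution. It also shows that the product of two logarithms at a fixed gap is unavoidable under (3).

**Proposition 4.** *Let $K\ge16T^2$, and suppose $\Lambda=\Gamma\log K$ satisfies $32\le\Lambda\le T$. For every distribution $\nu$ on $[0,1/3]$, there is a problem with $K$ actions in which $G\sim\nu$, Thompson sampling satisfies (3), and every policy has*

$$
\mathbb E[\mathrm{Regret}(T)]\ge\frac1{1536}\,\mathbb E\,\Psi\bigl(\sqrt{\Lambda T},\Lambda/G\bigr).
$$

Under these conditions $L\le3\log K$. Proposition 1(b) therefore bounds the regret of Thompson sampling by $24\,\mathbb E\Psi(\sqrt{\Lambda T},\Lambda/G)$.

*Proof.* **Construction.** Let $n=\lfloor\sqrt K\rfloor\ge4T$. There is a default action $0$, together with $T$ layers of $n$ actions each. The optimal action lies in layer $j\in\{1,\dots,T\}$ with probability $2^{-j-1}$, and is uniform within that layer. With the remaining probability, which exceeds $1/2$, it is action $0$.

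Independently draw $G\sim\nu$, and set

$$
g=\max\Bigl\{G,\tfrac1{16}\sqrt{\Lambda/T}\Bigr\}\le\tfrac13,\qquad\rho=\frac{256g^2}{\Lambda}\in[1/T,1].
$$

Rewards are deterministic given $(A^*,G)$. Action $0$ earns $g$. An action in a layer earns $2g$ if it is $A^*$, and zero otherwise.

Every outcome displays $G$ and the reward. A play in layer $j$ also displays a signal $Z_j$ with probability $\rho$, using an independent coin. Here $Z_j=A^*$ if $A^*$ lies in layer $j$, and $Z_j$ is the symbol "none" otherwise.

Give each of these actions a twin, which supplies the same information and earns $G$ less. This uses $2(1+Tn)\le n^2\le K$ actions. Fill the remaining places with copies of the twin of action $0$. The gap is now exactly $G$, and rewards lie in $[-1/3,2/3]$. Ties are broken against twins, so Thompson sampling never plays them.

**The information ratio.** First condition on $G$. If the history determines $A^*$, then $\Delta_t=0$. Otherwise, the posterior is the prior restricted to the actions that have not been excluded.

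Let $j$ be the first layer that has not displayed "none", and let $v$ be its posterior mass. At least $3n/4$ of its actions remain, so their prior mass is at least $\frac34\,2^{-j-1}$. All surviving layers together have prior mass at most $2^{-j}$. Hence $\mathbb P_t(A^*\ne0)\le8v/3$, and

$$
\Delta_t\le2g\,\mathbb P_t(A_t\ne0)+g\,\mathbb P_t(A^*\ne0)\le8gv.
$$

Thompson sampling plays in layer $j$ with probability $v$, and then sees $Z_j$ with probability $\rho$. The posterior entropy of $Z_j$ is at least $v\log(3n/4)$. Since $3n/4\ge\sqrt{n+1}\ge K^{1/4}$,

$$
I_t\ge\tfrac14\rho v^2\log K=\frac{64g^2v^2}{\Gamma}\ge\frac{\Delta_t^2}{\Gamma}.
$$

This proves (3) for $t\ge2$, when $G$ is known.

At $t=1$, the variable $G$ is part of the outcome and is independent of $(A^*,A_1)$. Thus $I_1$ is the average of the information gains conditional on $G$, and $\Delta_1$ is the average of the conditional regrets. Jensen's inequality gives (3).

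**Regret of an arbitrary policy.** Fix $G$, and allow the policy to know it. Let $m_j$ be the expected number of plays in layer $j$, including twins, when $A^*=0$. Each such play costs at least $g$.

Couple this run with one in which $A^*$ is uniform in layer $j$, using the same coins and policy randomization. The runs agree until the policy sees $Z_j$ or plays the second run's optimal action or its twin. By a union bound, this happens within $T$ periods with probability at most $(\rho+1/n)m_j\le2\rho m_j$. If it does not happen, the second run loses at least $gT$.

Conditional on $G$, the regret is therefore at least

$$
\sum_{j=1}^T\Bigl[\frac g2m_j+2^{-j-1}gT\,(1-2\rho m_j)_+\Bigr]
\ge\frac g4\sum_{j=1}^T\min\Bigl\{\frac1\rho,\,2^{1-j}T\Bigr\}.
$$

The first $k=1+\lfloor\log_2(\rho T)\rfloor\le T$ minima equal $1/\rho$. Since $1+\frac12\log(\rho T)\le3k/2$, the regret is at least

$$
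\frac{g}{6\rho}\Bigl(1+\tfrac12\log(\rho T)\Bigr)=\frac16\,\Psi\Bigl(\frac{\sqrt{\Lambda T}}{16},\frac{\Lambda}{256g}\Bigr).
$$

If $g>G$, the two arguments of $\Psi$ are equal, so replacing $g$ by $G$ does not change the value. Monotonicity and homogeneity bound the expression below by $\Psi(\sqrt{\Lambda T},\Lambda/G)/1536$. Average over $G$. ∎

It is natural to ask whether $\log K$ in $L$ could be replaced by $H(A^*)$. It cannot.

**Proposition 5.** *For every $T\ge4$, there is a problem with $G=1/3$ and $H(A^*)\le4$ in which (3) holds with $\Gamma=1$, but every policy has expected regret at least $\sqrt T/12$.*

*Proof.* Use the preceding construction with a single layer of $n=\lceil4Te^{\sqrt T}\rceil$ actions and prior mass $T^{-1/2}$. Set $G=g=1/3$ and $\rho=T^{-1/2}$. Then $H(A^*)\le\log2+T^{-1/2}\log n\le4$.

While $A^*$ is unknown, let $v$ be the posterior mass of the layer. As before, $\Delta_t\le3gv=v$ and $I_t\ge\rho v^2\log(3n/4)\ge v^2$.

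The coupling argument bounds the regret below by

$$
\min_{m\ge0}\Bigl[\frac g2m+g\sqrt T\,(1-2\rho m)_+\Bigr]=\frac{\sqrt T}{12}.\qquad∎
$$

## 8 Conclusion

A bound on the information ratio does more than guarantee square-root regret. Together with the prior distribution of the gap, it gives a range of rates down to polylogarithmic growth, for unmodified Thompson sampling and any information structure. For large action sets, it determines the worst-case order for each gap distribution on $[0,1/3]$. Existing uniform bounds on the ratio can be used in Proposition 1 without further analysis of the model.

Our matching lower bound requires $K\ge16T^2$ and concerns hypothesis (3). We have not determined the exact order for smaller action sets, or whether the factor $\log K$ in Proposition 2 is necessary.

## Appendix A. Proofs of Basic Facts

**Fact 1.** Split the entropy according to whether $A^*$ is the most likely action. The binary term is at most $w_t\log(e/w_t)$, and the conditional term is at most $w_t\log K$. The derivative of $w\log(eK/w)$ is $\log(K/w)\ge0$.

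**Fact 2.** Write $p^{1-\eta}q^\eta=p^{1-2\eta}(\sqrt{pq})^{2\eta}$. Hölder's inequality bounds its integral by $(\int\sqrt{pq})^{2\eta}$. By Cauchy–Schwarz,

$$
\Bigl(\int\sqrt{pq}\Bigr)^2\le\int\min\{p,q\}\int\max\{p,q\}=1-\mathrm{TV}(P,Q)^2.
$$

Finish with $(1-z)^\eta\le1-\eta z$.

**Fact 3.** For $s\ge0$, let $\tau$ be the first time that $G_t\le s$. On $\{\tau\le T\}$, Markov's inequality gives $\mathbb P_\tau(G\le2s)\ge1/2$. Hence

$$
\mathbb P\Bigl(\min_{t\le T}G_t\le s\Bigr)\le2\,\mathbb P(G/2\le s).
$$

Taking increasing limits gives the same statement with strict inequalities inside both probabilities. The superlevel sets of $f$ are intervals starting at zero, so integrating over these sets proves the claim.

**Fact 4.** The integral formula and the derivative follow by direct calculation. The remaining assertions follow from these and from the definition.

**Fact 5.** Consider a coordinate $i$ that takes both values on $\mathcal A$. The difference between the best mean with $a_i=1$ and the best mean with $a_i=0$ has the form $\theta_i-c_i$, where $c_i$ depends only on the other coordinates. The best and second best actions differ in some coordinate $i$, and then $G=|\theta_i-c_i|$. Each event $\{|\theta_i-c_i|\le s\}$ has probability at most $2\phi_0s$. Take a union bound.

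## Appendix B. Technical Extensions

### B.1 Rényi Entropy in Place of the Number of Actions

Let $H_{1/2}(A^*)=2\log\sum_a\sqrt{\alpha_1(a)}$. This lies between $H(A^*)$ and $\log K$, and can stay bounded as $K$ grows.

**Proposition 6.** *Both bounds of Proposition 1 remain valid, after adding $1$ to their right sides, if $L$ and $\log K$ are each replaced by*
$$L'=2+H_{1/2}(A^*)+2\log T+2\log_+(T/\Gamma).$$

*Proof.* The process $S_t=\sum_a\sqrt{\alpha_t(a)}\ge1$ is a supermartingale. Let $\sigma$ be the first time that $S_t>TS_1$. The maximal inequality gives $\mathbb P(\sigma\le T)\le1/T$, so the periods from $\sigma$ onward contribute at most $1$ to expected regret.

Shannon entropy is at most Rényi entropy of order $1/2$. Thus $H_t\le2\log S_t\le L'$ for $t<\sigma$. Applying the same inequality to the conditional term in the proof of Fact 1 gives

$$
H_t\le w_t\log(e/w_t)+2w_t\log(S_t/\sqrt{w_t})\le2w_t\log(eS_t/w_t).
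$$

The last expression is increasing in $w_t\in[0,1]$. Hence $H_t\le L'\max\{w_t,w_0\}$ for $t<\sigma$, where $w_0=\min\{1,\Gamma/T\}$.

Now apply Lemma 2 with $X_t=\sqrt{\Gamma H_t}\,\mathbf 1\{t<\sigma\}$, $\delta_t=\Delta_t\mathbf 1\{t<\sigma\}$ and $\Lambda=\bar X^2=\Gamma L'$. Its conditions follow as in Proposition 1, since the indicator can only decrease $X_{t+1}$. ∎

### B.2 Ties and Near Ties

Fix $g>0$. Let $O=\{a:\mu(A^*)-\mu(a)<g\}$ be the set of nearly optimal actions, and suppose that $\chi=(A^*,O)$ takes at most $N$ values. For instance, one can take $N=K^k$ if $|O|\le k$ almost surely, or $N=|\mathcal P|$ if the family is finite.

**Proposition 7.** *Suppose (5) holds for every prior on $\mathcal P$, as it does in Proposition 3. Then*

$$
\mathbb E\sum_{t=1}^T\bigl(\mu(A^*)-\mu(A_t)\bigr)\mathbf 1\{A_t\notin O\}
\le\frac{2(1+\sqrt{8\Gamma})^2}{g}\Bigl[1+2e(2+\log N)\bigl(H(\chi)+\log(1+eT)\bigr)\Bigr].
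$$

*Proof.* Index the values of $\chi$ as $(a_i,O_i)$. Write $i\sim j$ if $a_j\notin O_i$ or $a_i\notin O_j$. This relation is symmetric.

**One period.** Fix a history. Let $\pi(i)=\mathbb P_t(\chi=i)$. Let $P_{ai}$ be the posterior law of $Y_{t,a}$ given $\chi=i$, and let $u(a,i)$ be its mean reward. Define

$$
s(i)=\sum_{j\sim i}\pi(j),\qquad q_i(j)=\frac{\pi(j)\mathbf 1\{j\sim i\}}{s(i)},\qquad
v(i)=\sum_{j,k}q_i(j)q_i(k)\,\mathrm{TV}(P_{a_kj},P_{a_ki})^2,
$$

with $v(i)=0$ if $s(i)=0$. The conditional expectation of the summand in the proposition is at most

$$
D=\sum_{i\sim j}\pi(i)\pi(j)\bigl[u(a_i,i)-u(a_j,i)\bigr].
$$

Every bracket is nonnegative, and the brackets for $(i,j)$ and $(j,i)$ sum to at least $g$. Hence $\sum_i\pi(i)s(i)\le2D/g$. Symmetry also gives

$$
D=\sum_i\pi(i)s(i)\,\epsilon(i),\qquad\epsilon(i)=\sum_jq_i(j)\bigl[u(a_j,j)-u(a_j,i)\bigr].
$$

Regard the posterior conditioned on $\chi\sim i$ as a new prior. Let $\Delta'$ and $J'$ be its first-period quantities. Then

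$$
\epsilon(i)=\Delta'+\sum_{j,k}q_i(j)q_i(k)\bigl[u(a_k,j)-u(a_k,i)\bigr]\le\sqrt{\Gamma J'}+\sqrt{v(i)}.
$$

To bound $J'$, insert $P_{ai}$ between the two laws in each total variation distance. Both laws are mixtures of the $P_{aj}$, so the triangle inequality and convexity give $J'\le8v(i)$.

With $C=1+\sqrt{8\Gamma}$, we obtain $\epsilon(i)\le C\sqrt{v(i)}$. Cauchy–Schwarz and the bound on $\sum_i\pi(i)s(i)$ now yield

$$
D\le\frac{2C^2}{g}\sum_i\pi(i)s(i)v(i).\tag{8}
$$

**Summing over time.** Restore the time subscripts. Fix $i$ and work under $\mathbb P(\,\cdot\mid\chi=i)$, with expectation $\mathbb E^i$. Let $\eta=1/(2+\log N)$ and

$$
\Phi_t=\sum_{j\sim i}\Bigl(\frac{\pi_t(j)}{\pi_t(i)}\Bigr)^{1-\eta}.
$$

The $j$th term is at least a fraction $q_i(j)/N^\eta\ge q_i(j)/e$ of this sum. Thompson sampling can be implemented by drawing $k\sim\pi_t$ and playing $a_k$, and $\pi_t(k)\ge s_t(i)q_i(k)$. Bayes' rule and Fact 2 therefore give

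$$
\mathbb E^i_t\Phi_{t+1}\le\Phi_t\bigl(1-\eta\,s_t(i)v_t(i)/e\bigr).
$$

By concavity, $\log(1+T\Phi_t)$ is a nonnegative supermartingale. Its expected decrease is at least $\eta s_t(i)v_t(i)/(2e)$ whenever $\Phi_t\ge1/T$. When $\Phi_t<1/T$, we have $s_t(i)v_t(i)\le s_t(i)\le\Phi_t<1/T$.

Since $\Phi_1\le e/\pi_1(i)$, it follows that

$$
\mathbb E^i\sum_{t=1}^Ts_t(i)v_t(i)\le1+\frac{2e}{\eta}\Bigl(\log\frac1{\pi_1(i)}+\log(1+eT)\Bigr).
$$

Finally, $\mathbb E[\pi_t(i)s_t(i)v_t(i)]=\pi_1(i)\,\mathbb E^i[s_t(i)v_t(i)]$. Averaging the last display over $i$ and using (8) completes the proof. ∎
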